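\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CF}{\mathcal{F}}

\title{On the number of asymptotically independent\\ sample central moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sample central moments can be mutually asymptotically
independent. Suppose that the parent distribution is non-degenerate, is not a
symmetric two-point law, and has the required finite moments. Then the number
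is at most four, and a collection that includes the sample mean has at most
three members. Both bounds are attained, the first by parents with smooth,
compactly supported densities. Under the same assumptions, a proportion at
least $1/2-O(k^{-1/3})$ of the pairs among the first $k$ orders is
asymptotically correlated, and the constant $1/2$ is best possible. We also
complete the description of the singular distributions, for which a sample
central moment has a degenerate limit. We find all laws that are singular of
two different orders, and we prove the parametrization of the singular laws of
odd order conjectured by Afendras, Papadatos and Piperigou.
\end{abstract}

\section{Introduction}

Consider a random sample of size $n$ from a non-degenerate distribution whose
moment of order $2k$ is finite. The sample mean and the sample central moments
of orders $2,\ldots,k$ are then jointly asymptotically normal, and their
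limiting covariances are polynomials in the moments of the parent. A zero off
the diagonal of the limiting covariance matrix means that two of these
statistics are asymptotically independent. A zero on the diagonal means that
one of them converges faster than usual.

Independence between the sample mean and a sample central moment is a classical
subject, because of its connection with normality; see \citet{Geary} and
\citet{LLN}. \citet{APP} studied its asymptotic version. They proved that,
among parents with all moments finite, only the normal makes the mean
asymptotically independent of every sample central moment. For each $k$ they
also constructed non-normal parents for which the mean is asymptotically
independent of the moments of orders $2,\ldots,k$.

These results concern the first row of the covariance matrix, and they show that
this row can contain any number of zeros. Here we ask how far they can be
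strengthened to \emph{mutual} independence. Apart from one degenerate exception,
no parent makes five of the statistics asymptotically independent, whatever
their orders. Four is possible, although not for a symmetric parent.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:motivation}
explains the questions and summarizes the answers. The upper bounds are in
Section~\ref{sec:bounds}, and parents with four asymptotically independent
moments are constructed in Section~\ref{sec:examples}.
Section~\ref{sec:singular} treats the zeros on the diagonal. Two proofs are
deferred to the Appendix.

\section{Notation and terminology}\label{sec:notation}

Throughout, $X,X_1,X_2,\ldots$ are independent, identically distributed and
non-degenerate. Our questions do not depend on location or scale, so we assume
that $\E X=0$ and $\E X^2=1$, and we write $\mu_k=\E X^k$. Let
\[
M_{1,n}=\bar X_n=\frac1n\sum_{s=1}^nX_s,\qquad
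M_{k,n}=\frac1n\sum_{s=1}^n(X_s-\bar X_n)^k\quad(k\ge2).
\]
Thus order $1$ always refers to the sample mean. Define
\[
\psi_1=X,\qquad \psi_k=X^k-\mu_k-k\mu_{k-1}X\quad(k\ge2),\qquad
v_{jk}=\E(\psi_j\psi_k).
\]
If $\E|X|^{2k}<\infty$, the vector $\sqrt n\,(M_{j,n}-\mu_j)_{j\le k}$ has a
centered normal limit with covariance matrix $(v_{ij})_{i,j\le k}$. If only
$\E|X|^{j+k}<\infty$, it is still true that $n\Cov(M_{j,n},M_{k,n})\to v_{jk}$
\citep[Propositions 1 and 2]{APP}.

\begin{definition}
A set $K\subseteq\{1,2,\ldots\}$ is \emph{uncorrelated} for $X$ if
$\E|X|^{j+k}<\infty$ and $v_{jk}=0$ for all distinct $j,k\in K$.
\end{definition}

If $K$ is finite and $\E|X|^{2\max K}<\infty$, then $K$ is uncorrelated exactly
when the limit of $\sqrt n\,(M_{k,n}-\mu_k)_{k\in K}$ has independent, possibly
constant, components. We then call the statistics $M_{k,n}$, $k\in K$,
\emph{asymptotically independent}.

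Put $a_1=1$ and $a_k=v_{1k}=\mu_{k+1}-k\mu_{k-1}$ for $k\ge2$. Then
$\psi_k-a_kX=X^k-\mu_k-\mu_{k+1}X$ is the residual of the linear regression of
$X^k$ on $X$. Hence
\begin{equation}\label{eq:split}
v_{jk}=r_{jk}+a_ja_k,\qquad r_{jk}=\mu_{j+k}-\mu_j\mu_k-\mu_{j+1}\mu_{k+1},
\end{equation}
where $r_{jk}$ is the covariance of two such residuals. In particular
$r_{kk}\ge0$, and all $r_{jk}$ vanish if $X$ is two-valued.

As in \citet{APP}, $X$ is \emph{singular of order} $k\ge2$ if
$\E|X|^{2k}<\infty$ and $v_{kk}=0$, and $\CF_k^0$ is the set of standardized
laws with this property. We use two facts from that paper (its Proposition~3,
and its Lemmas~1 and~2 with their proofs).
\begin{itemize}
\item[(S1)] A law in $\CF_k^0$ is two-valued if $k$ is even, and takes two or
three values if $k$ is odd.
\item[(S2)] A two-valued law whose probabilities have ratio $t$ is singular of
order $k$ if and only if $t$ is a root of
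\[
P_k(t)=t^k-kt^{k-1}+(-1)^k(kt-1).
\]
In $(1,\infty)$ this polynomial has no root for $k=2$, and exactly one root
$t_k$ for $k\ge3$. For odd $k$ we have $t_k>k$, and the only positive roots are
$t_k$ and $1/t_k$.
\end{itemize}

We shall also need Andr\'eief's identity \citep[see][]{Karlin}: if all products
$f_p(X)g_q(X)$, $1\le p,q\le N$, are integrable, then
\begin{equation}\label{eq:andreief}
\det\big[\E f_p(X)g_q(X)\big]_{p,q}
=\frac1{N!}\,\E\Big(\det[f_p(X_s)]_{p,s}\,\det[g_q(X_s)]_{q,s}\Big).
\end{equation}

\section{Motivation and our contributions}\label{sec:motivation}

Asymptotically independent statistics are easy to combine. \citet{HXWP}, for
example, build adaptive high-dimensional tests from asymptotically independent
U-statistics of different orders. In a normal sample, the sample cumulants of
all orders are asymptotically independent, since their influence functions are
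Hermite polynomials. One might expect that a suitable parent does the same for
any prescribed number of central moments. Five orders impose only ten
equations, while both the orders and the parent may be chosen freely. We know of
no earlier bound on this number.

We prove the following.
\begin{enumerate}
\item Unless $X$ is symmetric and two-valued, an uncorrelated set has at most
four elements, and at most three if it contains $1$ (Theorem~\ref{thm:four}).
Even orders are handled by a classical convexity argument. The main step is a
new sign rule for odd orders (Proposition~\ref{prop:odd}).

\item Both bounds are attained. In particular, for every sufficiently large even
$l$ there is a parent with a smooth, compactly supported density for which
$M_{2,n}$, $M_{3,n}$, $M_{5,n}$ and $M_{l,n}$ are asymptotically independent
(Theorem~\ref{thm:example}).

\item With the same exception, no parent with $\E|X|^{2k}<\infty$ has, to leading
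order in $k$, more asymptotically independent pairs among the first $k$ orders
than the normal has (Theorem~\ref{thm:pairs}).

\item \citet{APP} described $\CF_k^0$ for even $k$ and for $k=3$. At the end of
their Section~5 they conjectured a description for odd $k\ge5$. We prove it
(Theorem~\ref{thm:singular}), and we determine all intersections
$\CF_j^0\cap\CF_k^0$ (Corollary~\ref{cor:twice}).
\end{enumerate}

\section{The bounds on asymptotic independence}\label{sec:bounds}

We begin with even orders. The next lemma is an instance of the
Chebyshev-type inequality for two convex functions, which for the uniform
distribution appears in \citet{Lupas}.

\begin{lemma}\label{lem:even}
Let $j,k\ge2$ be even and $\E|X|^{j+k}<\infty$. If $X$ is not two-valued, then
$r_{jk}>0$. In that case $v_{jk}=0$ implies $a_ja_k<0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:andreief} to $(1,x,x^j)$ and $(1,x,x^k)$. The left side is
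$r_{jk}$. Since $x^j$ and $x^k$ are strictly convex, the two determinants on the
right are non-zero and have the same sign when $X_1,X_2,X_3$ are distinct. This
event has positive probability, and outside it both determinants vanish. The
last assertion follows from \eqref{eq:split}.
\end{proof}

For odd orders $r_{jk}$ can be negative, so this argument is not available. The
following rule replaces it. It holds for every parent and is proved in the
Appendix.

\begin{proposition}\label{prop:odd}
Let $3\le j<k$ be odd and $\E|X|^{j+k}<\infty$.
\begin{itemize}
\item[\rm(a)] If $i$ is odd, $3\le i<j$, $v_{ij}\le0$ and $v_{jk}\le0$, then
$v_{ik}<0$.
\item[\rm(b)] If $v_{1j}=v_{1k}=0$, then $v_{jk}>0$.
\end{itemize}
\end{proposition}

A singular order is uncorrelated with every other order. We must therefore know
how many singular orders one parent can have.

\begin{corollary}\label{cor:twice}
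A distribution is singular of more than one order in exactly two cases:
\begin{itemize}
\item[\rm(a)] it is symmetric and two-valued, and then its singular orders are
the even ones;
\item[\rm(b)] it is two-valued with probabilities $1/2\pm\sqrt3/6$, and then its
singular orders are $3$ and $4$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $X$ be singular of orders $j<k$. It is bounded by (S1), and
$\psi_j=\psi_k=0$ almost surely. If $j$ and $k$ were both odd, the triple
$j,k,k+2$ would contradict Proposition~\ref{prop:odd}(a). So one of them is
even, and $X$ is two-valued, with probability ratio $t\ge1$, say.

We have $P_k(1)=0$ exactly when $k$ is even, which gives (a). Next,
\[
P_3(t)=(t+1)(t^2-4t+1),\qquad P_4(t)=(t^2-1)(t^2-4t+1),
\]
so $t_3=t_4=2+\sqrt3$, which gives the probabilities in (b). For $k\ge5$ and
$t=k\pm1/2$ we have $t^{k-2}>2k$, so $P_k(t)$ has the sign of $t-k$. Thus
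$|t_k-k|<1/2$ for $k\ge5$, and $t_4<t_5<t_6<\cdots$. By (S2) there are no other
cases.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:four}
Suppose that $X$ is not a symmetric two-valued random variable, and let $K$ be
uncorrelated for $X$. Then $|K|\le4$. If $|K|=4$, then $K$ consists of two even
and two odd numbers, $1\notin K$, and $X$ is not symmetric.
\end{theorem}

\begin{proof}
If $X$ is two-valued, then $v_{jk}=a_ja_k$ for all $j,k$. So at most one
$k\in K$ has $a_k\neq0$, and the others are singular orders.
Corollary~\ref{cor:twice} gives $|K|\le3$.

Suppose that $X$ is not two-valued. Three real numbers cannot have pairwise
negative products, so $K$ contains at most two even numbers by
Lemma~\ref{lem:even}. By Proposition~\ref{prop:odd} it contains at most two odd
numbers, counting $1$. Finally, if $1\in K$ or if $X$ is symmetric, then
$a_k=0$ for all even $k\in K$. Lemma~\ref{lem:even} then allows only one even
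number in $K$.
\end{proof}

The exception is necessary, because all even orders are singular when
$\Pr(X=\pm1)=1/2$. The bound $3$ for sets containing $1$ is attained by the
normal distribution with $K=\{1,2,3\}$.

\begin{remark}
There is no lower bound, uniform over parents, on the size of the correlation
that Theorem~\ref{thm:four} forces. Let $X$ be symmetric, with $\log|X|$ normal
of variance $\omega\to\infty$. Then $\psi_k=X^k+o(\mu_{2k}^{1/2})$ in $L^2$, and
$|\mu_{j+k}|(\mu_{2j}\mu_{2k})^{-1/2}\le e^{-(j-k)^2\omega/2}$. Hence the limiting
correlation matrix of any fixed finite set of orders tends to the identity.
\end{remark}

We next count all the independent pairs. Let $N_k$ be the number of pairs
$1\le i<j\le k$ with $v_{ij}=0$. For a symmetric parent $v_{ij}=0$ whenever
$i+j$ is odd, so $N_k\ge\lfloor k^2/4\rfloor$. To leading order this is the
maximum.

\begin{theorem}\label{thm:pairs}
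There is an absolute constant $C$ such that $N_k\le k^2/4+Ck^{5/3}$ whenever
$\E|X|^{2k}<\infty$ and $X$ is not a symmetric two-valued random variable.
\end{theorem}

\begin{proof}
At most $k^2/4$ pairs have opposite parity, and fewer than $k$ contain $1$. Fix
$e\in\{0,1\}$. Consider the graph on the integers $2\le i\le k$ with
$i\equiv e\pmod2$, in which distinct $i,j$ are joined when $v_{ij}=0$. It
suffices to show that it has $O(k^{5/3})$ edges, with an absolute constant.

Assume first that the support of $|X|$ has at least four positive points.
Suppose that the graph contains a complete bipartite graph with parts $I$ and
$J$ of size three. Put $c_e=0$ and $c_i=a_i$ for $i\ge2$. Then
\[
\mu_{i+j}=\mu_i\mu_j+\mu_{i+1}\mu_{j+1}-c_ic_j,\qquad
i\in I\cup\{e\},\quad j\in J\cup\{e\}.
\]
This is \eqref{eq:split} on $I\times J$, and it is trivial when $i$ or $j$
equals $e$. So the $4\times4$ matrix $(\mu_{i+j})$ has rank at most three. On
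the other hand, $\mu_{i+j}=\E(|X|^i|X|^j)$, and a generalized Vandermonde
determinant with increasing exponents and increasing positive nodes is
positive. By \eqref{eq:andreief} the matrix has positive determinant, a
contradiction. A graph on at most $k$ vertices without such a subgraph has
$O(k^{5/3})$ edges \citep{KST}.

Now assume that $|X|$ takes at most three positive values $z_s$. For a fixed
vertex $i$ and all $j\ge2$ of the same parity,
\[
v_{ij}=\E(\psi_iX^j)-ja_i\mu_{j-1}=\sum_s(A_s+B_sj)z_s^j,
\]
where $A_s$ and $B_s$ do not depend on $j$. An exponential polynomial of this
form has at most five real zeros unless it vanishes identically
\citep[Part V, Problem 75]{PS}. In the latter case $v_{ii}=0$, which happens for
at most two values of $i$ by Corollary~\ref{cor:twice}. So the graph has at most
$7k$ edges.
\end{proof}

\section{Distributions with four asymptotically independent moments}
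\label{sec:examples}

We shall construct the moments first and the parent afterwards. For $N\ge2$,
call a real sequence $(\mu_0,\ldots,\mu_{2N})$ \emph{admissible} if it begins
with $1,0,1$ and the Hankel matrix $(\mu_{p+q})_{0\le p,q\le N}$ is positive
definite. The moments of a standardized law with infinite support form an
admissible sequence. Admissibility is preserved by small changes of
$\mu_3,\ldots,\mu_{2N}$ and by any increase of $\mu_{2N}$. The following facts
are standard; a short proof is in the Appendix.

\begin{lemma}\label{lem:hankel}
Let $(\mu_0,\ldots,\mu_{2N})$ be admissible.
\begin{itemize}
\item[\rm(a)] For every real $\mu_{2N+1}$ there is a $\mu_{2N+2}$ such that
$(\mu_0,\ldots,\mu_{2N+2})$ is admissible.
\item[\rm(b)] Some compactly supported $C^\infty$ density has the moments
$\mu_0,\ldots,\mu_{2N}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:example}
Let $2\le h<i<j$, where $h$ is even and $i,j$ are odd. For every sufficiently
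large even $l$ there is a parent with a compactly supported $C^\infty$ density
for which $M_{h,n}$, $M_{i,n}$, $M_{j,n}$ and $M_{l,n}$ are asymptotically
independent. All four limiting variances are positive.
\end{theorem}

\begin{proof}
We use repeatedly that, for $p,q\ge2$,
\begin{equation}\label{eq:triangular}
v_{pq}=\mu_{p+q}+\text{(a polynomial in moments of order less than $p+q$)}.
\end{equation}

\emph{Step 1: the orders $h,i,j$.}
Let $\rho=i+1$, and consider the law with mass $1/(2\rho)$ at each of
$\pm\sqrt\rho$ and the remaining mass at $0$. It is standardized, and it has
$r_{ij}=0$ and $a_p=(\rho-p)\mu_{p-1}$ for odd $p\ge3$. Hence
$v_{ij}=a_ia_j<0$. This inequality persists if we mix the law with a small
proportion of $N(0,1)$. Take the moments of the mixture up to order $i+j$, and
increase $\mu_{i+j}$ until $v_{ij}=0$. The resulting sequence is admissible. Its
odd terms vanish, so
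\begin{equation}\label{eq:three}
v_{hi}=v_{hj}=v_{ij}=0 .
\end{equation}

\emph{Step 2: removing the symmetry.}
We have $3\le h+1<h+i<h+j<i+j$. Change $\mu_{h+1}$ from $0$ to $\varepsilon>0$,
and recompute $\mu_{h+i}$, $\mu_{h+j}$ and $\mu_{i+j}$, in this order, from
\eqref{eq:triangular} and \eqref{eq:three}. These three numbers are continuous
in $\varepsilon$, so the sequence is admissible for small $\varepsilon$. Fix
such an $\varepsilon$. Then \eqref{eq:three} holds and $a_h=\varepsilon$.

\emph{Step 3: the pair $h,l$.}
By Lemma~\ref{lem:hankel}(b), a continuous density $g$ with compact support has
these moments up to order $i+j$. Choose $x_0$ so that this support lies in
$(-x_0,x_0)$, and an interval $I$ on which $g$ is bounded away from zero. Let
$\pi$ be the polynomial of degree at most $i+j$ with
$\int_Ix^p\pi(x)\,dx=x_0^p$ for $0\le p\le i+j$. For small $\eta>0$,
\[
Q(dx)=\big[g(x)-\eta\,\pi(x)\mathbf 1_I(x)\big]\,dx+\eta\,\delta_{x_0}(dx)
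\]
is a probability measure with infinite support and the same moments up to order
$i+j$. (A polynomial perturbation on an interval is also used in Theorem~2 of
\citealp{APP}.) Under $Q$, as $l\to\infty$, we have
$\mu_{l-1}\sim\eta x_0^{l-1}$ and $\E(\psi_hX^l)=O(x_0^l)$. Therefore
\[
v_{hl}=\E(\psi_hX^l)-l\varepsilon\mu_{l-1}<0
\]
for all large $l$. Fix any such even $l>i+j$. Take the moments of $Q$ up to the
even order $l+h$, and increase the last one until $v_{hl}=0$. The sequence
remains admissible, and \eqref{eq:three} is not affected.

\emph{Step 4: the pairs $i,l$ and $j,l$.}
The numbers $l+i<l+j$ are odd and exceed $l+h$. By Lemma~\ref{lem:hankel}(a) we
can extend the sequence admissibly up to order $l+j+1$, choosing each new odd
term as we please. By \eqref{eq:triangular} we may choose $\mu_{l+i}$ so that
$v_{il}=0$, and later $\mu_{l+j}$ so that $v_{jl}=0$. All six covariances now
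vanish, and Lemma~\ref{lem:hankel}(b) supplies the parent. By (S1), a parent
with a density has no singular order.
\end{proof}

\begin{remark}
Not every set of two even and two odd orders greater than $1$ can be
uncorrelated. Indeed, $v_{23}=\mu_5-4\mu_3=a_4$, so by Lemma~\ref{lem:even} the
set $\{2,3,4\}$ can be uncorrelated only for a two-valued parent. We do not
determine all the quadruples that occur, nor the least $l$ in
Theorem~\ref{thm:example}.
\end{remark}

\section{The singular distributions of odd order}\label{sec:singular}

It remains to describe $\CF_k^0$ for odd $k$. The case $k=3$ of the next theorem
is Lemma~4 of \citet{APP}, and the general case is their conjecture.

\begin{theorem}\label{thm:singular}
Let $k\ge3$ be odd, and put $\theta_k=(t_k^{k/2}-t_k^{1-k/2})/(1+t_k)$. The map
that sends a law to its $k$th moment is a bijection from $\CF_k^0$ onto
$[-\theta_k,\theta_k]$. The endpoints correspond to two-valued laws, and the
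interior points to three-valued laws.
\end{theorem}

\begin{proof}
Let $k\ge5$ and $m=k-1$. Replacing $X$ by $-X$, we need only consider laws with
$\mu_k\le0$. It is convenient to normalize the $m$th moment instead of the
variance. The equation $\psi_k=0$ shows that these laws correspond, one-to-one
by a change of scale, to the laws of random variables $Y$ with
\begin{equation}\label{eq:Y}
\E Y=0,\qquad \E Y^m=1/k,\qquad Y-Y^k=s\ \text{ almost surely, for some }s\ge0 .
\end{equation}
The standardized $k$th moment is $-s/\tau^{k/2}$, where $\tau=\E Y^2$.

\emph{Step 1: the possible values of $s$.}
Since $Y$ takes a positive value, $s\le s^*=\max_{y\ge0}(y-y^k)<1$. For
$0\le s\le s^*$, the real roots of $y-y^k=s$ are $-\alpha,\beta,\gamma$, where
\[
0\le\beta\le k^{-1/m}\le\gamma\le1\le\alpha<2 .
\]
As $k^{-1/m}>1/2$, we have $1\ge\gamma/\alpha>1/4>1/t_k$. If $s=s^*$, then
$\beta=\gamma$, and $Y$ would be two-valued with probability ratio
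$\gamma/\alpha$, contrary to (S2). So $s<s^*$. On $[0,s^*)$ the roots are
distinct, and their derivatives with respect to $s$ satisfy
\begin{equation}\label{eq:der}
\alpha'=\frac1{k\alpha^m-1}\le\frac1m,\qquad
\beta'=\frac1{1-k\beta^m}\ge1,\qquad
-\gamma'=\frac1{k\gamma^m-1}\ge\frac1m .
\end{equation}

Since $y^m$ is strictly convex, there are unique real weights
$q_\alpha,q_\beta,q_\gamma$ on the three roots with total mass $1$, mean $0$ and
$m$th moment $1/k$. We must decide when they are non-negative. For
$u\in\{\beta,\gamma\}$, let $L_u$ be the affine function that agrees with $y^m$
at $-\alpha$ and $u$. Integrating $y^m-L_u(y)$ against the weights gives
\[
\tfrac1k-L_\beta(0)=q_\gamma\,[\gamma^m-L_\beta(\gamma)],\qquad
\tfrac1k-L_\gamma(0)=q_\beta\,[\beta^m-L_\gamma(\beta)].
\]
The first bracket is positive and the second is negative. Moreover,
$\alpha^k+u^k=\alpha+u$, so
\[
\frac1k-L_u(0)=\frac1k-\frac{u\alpha^m+\alpha u^m}{\alpha+u}
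=\frac{\alpha^kP_k(u/\alpha)}{k(\alpha+u)} .
\]
By (S2), $P_k$ is positive on $[0,1/t_k)$ and negative on $(1/t_k,1]$. Hence
$q_\beta>0$ always, and $q_\gamma$ has the sign of $1/t_k-\beta/\alpha$. When
$q_\gamma\ge0$, also $\alpha q_\alpha=\beta q_\beta+\gamma q_\gamma>0$.

By \eqref{eq:der}, the ratio $\beta/\alpha$ increases strictly from $0$ to a
limit greater than $1/4$. Let $s_k$ be the point where it equals $1/t_k$. We
have shown that \eqref{eq:Y} has a solution exactly when $0\le s\le s_k$. Its
law is unique, is three-valued for $s<s_k$, and is two-valued for $s=s_k$.

\emph{Step 2: $s/\tau^{k/2}$ is strictly increasing.}
We must prove that $s\tau'<2\tau/k$ on $(0,s_k]$. From $1-Y^m=s/Y$ we get
$\E(1/Y)=(1-1/k)/s$. Divide the identity $(Y+\alpha)(Y-\beta)(Y-\gamma)=0$ by
$Y$, take expectations, and use $s=\beta(1-\beta^m)$. This gives
\[
\tau=\beta(\alpha-\gamma)+\alpha\gamma\,\frac{1/k-\beta^m}{1-\beta^m}.
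\]
By \eqref{eq:der}, both $\alpha\gamma$ and the last fraction are positive and
non-increasing in $s$. Therefore
\begin{equation}\label{eq:tau}
\tau'\le\beta'(\alpha-\gamma)+\beta(\alpha'-\gamma').
\end{equation}

On $[0,s_k]$ we have $s\le\beta\le\alpha/k$, because $t_k>k$. So
$\alpha^m=1+s/\alpha\le1+1/k$, and $\alpha\le1+1/(km)\le1.05$. It follows that
\[
s\le\beta\le1.05/k\le0.21,\qquad k\beta^m\le1.05\cdot0.21^3<0.01,\qquad
\beta'<1.02 .
\]
Next, $\gamma>1/2$ gives $\gamma^m=1-s/\gamma\ge0.58$. Hence $\gamma>0.87$, and
$k\gamma^m-1=m-ks/\gamma>k-9/4$. Consequently, since $k\ge5$,
\[
\alpha'-\gamma'\le\frac1{k-1}+\frac1{k-9/4}<\frac4{k+1}.
\]
As $\alpha=\gamma$ at $s=0$, this also gives
$\alpha-\gamma\le4s/(k+1)\le4\beta/(k+1)$. By \eqref{eq:tau},
\[
s\tau'\le\frac{8.08\,\beta^2}{k+1}<\frac9{k^2(k+1)} .
\]
On the other hand, $|Y|\le\alpha$ implies
$1/k=\E Y^m\le\alpha^{m-2}\tau\le(1+1/k)\tau$. Thus $\tau\ge1/(k+1)$ and
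$2\tau/k\ge10/[k^2(k+1)]>s\tau'$.

So $s/\tau^{k/2}$ is continuous and strictly increasing on $[0,s_k]$, and it
vanishes at $0$. At $s=s_k$ the standardized law takes the values $-t_k^{1/2}$
and $t_k^{-1/2}$ with probabilities $1/(1+t_k)$ and $t_k/(1+t_k)$. Its $k$th
moment is $-\theta_k$, which completes the proof.
\end{proof}

\appendix
\section{Proofs}

The proof of Proposition~\ref{prop:odd} rests on two lemmas. In them, $i,j,k$
denote odd integers not less than $3$. Whenever the moments involved are finite,
put
\[
\rho_k=\frac{\mu_{k+1}}{\mu_{k-1}},\qquad d_k=k-\rho_k,\qquad
b_k=\frac{\mu_k}{\mu_{k+1}},\qquad
T_{jk}=\frac{\mu_{j+k}}{\mu_{j+1}\mu_{k+1}} .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
1\le\rho_3\le\rho_5\le\cdots,\qquad b_k^2\le1/\rho_k .
\end{equation}
Dividing \eqref{eq:split} by $\mu_{j+1}\mu_{k+1}>0$, we obtain
\begin{equation}\label{eq:w}
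w_{jk}:=\frac{v_{jk}}{\mu_{j+1}\mu_{k+1}}=R_{jk}+\frac{d_jd_k}{\rho_j\rho_k},
\qquad
R_{jk}:=\frac{r_{jk}}{\mu_{j+1}\mu_{k+1}}=T_{jk}-1-b_jb_k .
\end{equation}
The key point is part (b) below, which says that $R_{jk}$ is almost increasing
in each index.

\begin{lemma}\label{lem:R}
Let $\E|X|^{j+k}<\infty$.
\begin{itemize}
\item[\rm(a)] If $j<k$, then $\rho_jR_{jk}\ge\rho_k-\rho_j-1$.
\item[\rm(b)] If $i<j$, with $k$ in any position relative to $i$ and $j$, then
$R_{jk}-R_{ik}\ge-\dfrac{j-i}{8\rho_i\rho_k}$.
\item[\rm(c)] If $j<k$, then $R_{jk}\ge-\dfrac{k-j}{8\rho_j^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $j$ and $k$, \eqref{eq:cs} gives
\begin{equation}\label{eq:T}
T_{jk}=\prod_{p=3,5,\ldots,j}\frac{\rho_{p+k-1}}{\rho_p}
\ge\frac{\rho_{j+k-1}}{\rho_j}.
\end{equation}
If $j<k$, then $T_{jk}\ge\rho_k/\rho_j$ and $|b_jb_k|\le1/\rho_j$. This
proves (a).

For (b), first let $j=i+2$. We have $T_{jk}/T_{ik}=\rho_{j+k-1}/\rho_j
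\ge\rho_{j+2}/\rho_j$, and $T_{ik}\ge\rho_j/\rho_i$ by \eqref{eq:T}. Hence
\[
T_{jk}-T_{ik}\ge\frac{\rho_{j+2}-\rho_j}{\rho_i}.
\]
Put $\Delta=b_j-b_i=\E[X^i(X^2-\rho_j)]/\mu_{j+1}$. Since
\[
\E[X^{i+1}(X^2-\rho_j)^2]=\mu_{j+3}-2\rho_j\mu_{j+1}+\rho_j^2\mu_{j-1}
=\mu_{j+1}(\rho_{j+2}-\rho_j),
\]
the Cauchy--Schwarz inequality yields
\[
\Delta^2\le\frac{\mu_{i-1}}{\mu_{j+1}}(\rho_{j+2}-\rho_j)
=\frac{\rho_{j+2}-\rho_j}{\rho_i\rho_j}.
\]
Combining these bounds,
\[
R_{jk}-R_{ik}=T_{jk}-T_{ik}-b_k\Delta\ge\rho_j\Delta^2-b_k\Delta
\ge-\frac{b_k^2}{4\rho_j}\ge-\frac1{4\rho_j\rho_k}.
\]
For general $i<j$, add the $(j-i)/2$ inequalities for consecutive odd indices
and use \eqref{eq:cs}.

Part (c) is (b) with $(j,k,j)$ in place of $(i,j,k)$, together with
$R_{jj}\ge0$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $j<k$, $\E|X|^{j+k}<\infty$ and $v_{jk}\le0$. Then
\begin{equation}\label{eq:gap}
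\rho_k-\rho_j\le1-\frac{d_jd_k}{\rho_k},
\end{equation}
and $d_j\le1/2$, $d_k\ge-1/2$. Moreover, unless $d_j<0<d_k$, we have
\begin{equation}\label{eq:close}
\rho_k-\rho_j\le1\qquad\text{and}\qquad d_k-d_j\ge(k-j)/2\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:gap} follows from \eqref{eq:w} and Lemma~\ref{lem:R}(a). If
$d_j<0<d_k$, there is nothing more to prove.

The case $d_j>0>d_k$ cannot occur. Indeed, $-d_k/\rho_k<1$, so \eqref{eq:gap}
would give $\rho_k<\rho_j+1+d_j=j+1<k$, that is, $d_k>0$.

There remains the case $d_jd_k\ge0$. Here \eqref{eq:gap} gives
$\rho_k-\rho_j\le1$, and so $d_k-d_j\ge k-j-1\ge(k-j)/2$. This is
\eqref{eq:close}. Also $\rho_k\le2\rho_j$, so Lemma~\ref{lem:R}(c) gives
\[
d_jd_k\le-\rho_j\rho_kR_{jk}\le(k-j)/4 .
\]
If $0\le d_j<d_k$, then $d_k\ge(k-j)/2$, and hence $d_j\le1/2$. If
$d_j<d_k\le0$, then $|d_j|\ge(k-j)/2$, and hence $|d_k|\le1/2$.
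\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
(a) Lemma~\ref{lem:pair} applies to both pairs $(i,j)$ and $(j,k)$. Therefore
$|d_j|\le1/2$, and $\rho_k\ge\rho_j\ge j-1/2\ge9/2$. Put
\[
G=\rho_i\Big(\frac{d_j}{\rho_j}-\frac{d_i}{\rho_i}\Big)
=(j-i)-\frac j{\rho_j}(\rho_j-\rho_i).
\]
By \eqref{eq:w} and Lemma~\ref{lem:R}(b),
\[
\rho_i\rho_k(w_{jk}-w_{ik})\ge Gd_k-\frac{j-i}8 .
\]
Since $w_{jk}\le0$, it suffices to show that $Gd_k>(j-i)/8$.

Suppose that $d_j\ge0$. Then \eqref{eq:close} holds for $(j,k)$, so $d_k\ge1$.
Since $-d_i<\rho_i\le\rho_j$, inequality \eqref{eq:gap} for $(i,j)$ gives
$\rho_j-\rho_i\le1+d_j\le3/2$. Also $j/\rho_j=1+d_j/\rho_j\le10/9$. Hence
$G\ge j-i-5/3\ge(j-i)/6$, and $Gd_k\ge(j-i)/6$.

Suppose that $d_j<0$. Then \eqref{eq:close} holds for $(i,j)$, and
$j/\rho_j<1$. Hence $G\ge j-i-1\ge(j-i)/2$. Inequality \eqref{eq:gap} for
$(j,k)$ gives
\[
d_k=d_j+(k-j)-(\rho_k-\rho_j)\ge\frac12+\frac{d_jd_k}{\rho_k}.
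\]
As $1<1-d_j/\rho_k\le10/9$, we get $d_k\ge9/20$, and $Gd_k\ge9(j-i)/40$.

Both $1/6$ and $9/40$ exceed $1/8$, so (a) is proved.

(b) Since $v_{1j}=-d_j\mu_{j-1}$, the hypothesis says that $d_j=d_k=0$. If
$v_{jk}\le0$, this contradicts \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
(a) The determinant of the enlarged Hankel matrix is an affine function of
$\mu_{2N+2}$ with positive slope. Its other leading principal minors are those
of the original matrix.

(b) The vectors $(\int x^pg(x)\,dx)_{0\le p\le2N}$, where $g\ge0$ is $C^\infty$
with compact support, form a convex cone. Suppose that
$(\mu_0,\ldots,\mu_{2N})$ is not in it. By the separation theorem there is a
non-zero polynomial $q(x)=\sum_{p\le2N}c_px^p$ with $\sum_pc_p\mu_p\le0$ and
$\int qg\ge0$ for all such $g$. Then $q\ge0$ on $\R$, so $q$ is a sum of squares
of polynomials of degree at most $N$. Positive definiteness of the Hankel matrix
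gives $\sum_pc_p\mu_p>0$, a contradiction.
\end{proof}

\end{document}
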